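# ON WOODROOFE'S CHOICE OF A DELTA-SEQUENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ on $R^1$, and fix a point $x$ with $f(x)>0$. This note deals with the kernel estimate of Rosenblatt [7] and Parzen [6],

$$f_n(x;t)=n^{-1}\sum_{i=1}^n tK(t(x-X_i)), \tag{1.1}$$

when $t$ is computed from the same observations. If the bias of (1.1) is asymptotically a nonzero multiple of $t^{-\alpha}$, then bias and variance are best balanced by a sequence $\tau_n=cn^{1/(2\alpha+1)}$, where both $c$ and $\alpha$ depend on $f$. Woodroofe [8] constructed two estimates $\hat\tau_n$ of $\tau_n$ from pilot estimates of $f$ and its derivatives. Under smoothness, moment and nondegeneracy conditions on $K$, he proved for each that

$$E[f_n(x;\hat\tau_n)-f(x)]^2\big/E[f_n(x;\tau_n)-f(x)]^2\to1 \tag{1.2}$$

as $n\to\infty$. In his first theorem $\alpha$ is a known even integer, and $f$ has a continuous, nonzero derivative of that order near $x$. In the second, $f$ has an unknown exact order of smoothness $\alpha\in(0,2]$ at $x$. We give a short proof of both theorems, for the same estimates and under somewhat weaker hypotheses.

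The proof in [8] differentiates (1.1) in $t$ and bounds the terms of the derivative by their absolute values. The resulting bound has order $\tau_n^{-1}$. One must then show that $\hat\tau_n$ has relative error $o(\tau_n^{-\alpha})$, in fourth mean, about an auxiliary nonrandom sequence. This requires a calculus of moments for products, quotients, logarithms and random powers.

The closest later work is that of Krieger and Pickands [5] and Abramson [1], to whom we owe the idea that consistent pilot estimates should suffice. They consider twice differentiable densities, so that $\alpha$ is known, and argue by weak convergence or tightness of the error as a process in the bandwidth. Such arguments need a further step to reach the untruncated mean square error in (1.2); see Section six. Hall [3] studies finer effects of the pilot bandwidths, and Einmahl and Mason [2] obtain almost sure rates, uniform in the bandwidth, by empirical process methods.

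Our proof rests on one observation. Once (1.1) is centered, its derivative in $t$ has standard deviation $O(\tau_n^{-1-\alpha})$ near $\tau_n$. This supplies the whole factor $\tau_n^{-\alpha}$ which [8] had to extract from the pilot estimates, and the Schwarz inequality lets us use it at a random $t$. As a result we need no moments of $\hat\tau_n$, no auxiliary sequence and no limit process. We do not even need the asymptotic variance of (1.1). The only result quoted is Hoeffding's inequality.

Section two states the assumptions and computes the bias. Section three gives a criterion for (1.2), which is applied to Woodroofe's two estimates in Sections four and five.

**2. Preliminaries.** Let $r\ge2$ be an even integer. The assumption on the kernel is as follows.

**(A)** $K$ is bounded and symmetric, has a bounded, continuous $r$th derivative, and satisfies

$$\int(1+y^r)\big(|K(y)|+|K^{(r)}(y)|\big)\,dy<\infty,$$

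$$\int K(y)\,dy=1,\qquad \int y^jK(y)\,dy=0,\quad j=1,\dots,r-1.$$

As in [8], we write $\bar k=\int K(y)^2dy$ and

$$k(a)=\int_0^\infty y^aK(y)\,dy,\qquad k_r(a)=\int_0^\infty y^aK^{(r)}(y)\,dy.$$

Both functions are continuous on $[0,r]$ by dominated convergence. The assumption on the density is as follows.

**(B)** $f$ is bounded, $f(x)>0$, and for some $\alpha\in(0,r]$

$$f(x+y)=Q(y)+|y|^\alpha\rho(y),\qquad y\ne0, \tag{2.1}$$

where $Q$ is a polynomial of degree less than $\alpha$ with $Q(0)=f(x)$, and $\rho$ has finite one-sided limits at zero. Moreover $f_\alpha(x)k(\alpha)\neq0$, where $f_\alpha(x)=\rho(0+)+\rho(0-)$.

A density which is smooth of order $\alpha$ at $x$ in the sense of [8] satisfies (2.1) by definition, with $Q$ its Taylor polynomial and with the same $f_\alpha(x)$. The optimal sequence of [8] is defined by

$$\tau_n^{2\alpha+1}=nd,\qquad d=\frac{2\alpha(f_\alpha(x)k(\alpha))^2}{f(x)\bar k}. \tag{2.2}$$

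In particular, $\tau_n/n=d\,\tau_n^{-2\alpha}$.

LEMMA 2.1. *Under* (A), *the function $L(y)=K(y)+yK'(y)$ is bounded, continuous and square integrable. Also, $\int y^jK^{(r)}(y)\,dy$ equals $0$ for $j=0,\dots,r-1$ and equals $r!$ for $j=r$.*

PROOF. For $y>0$ we have

$$K(y)=\frac1{(r-1)!}\int_y^\infty(s-y)^{r-1}K^{(r)}(s)\,ds.$$

Indeed, the two sides have the same $r$th derivative, and both are integrable on $(0,\infty)$, the right side by Fubini's theorem. Their difference is thus an integrable polynomial, and so is zero. Differentiating $j$ times, $0\le j<r$, gives

$$y^{j+1}|K^{(j)}(y)|\le\int_y^\infty s^r|K^{(r)}(s)|\,ds\to0\qquad\text{as }y\to\infty. \tag{2.3}$$

By symmetry the same decay holds at $-\infty$. Hence the continuous function $L$ is $o(1/|y|)$ at infinity, which proves the first assertion. For the second, integrate by parts repeatedly; all boundary terms vanish by (2.3). ∎

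For $q=0$ or $r$, let $f_n^{(q)}(x;t)=n^{-1}\sum_{i=1}^n t^{q+1}K^{(q)}(t(x-X_i))$. Its expectation does not depend on $n$. The next lemma corresponds to Corollary 2.1 of [8].

LEMMA 2.2. *Under* (A) *and* (B), *as $t\to\infty$,*

$$t^\alpha\big[Ef_n(x;t)-f(x)\big]\to f_\alpha(x)k(\alpha),\qquad t^{\alpha-r}Ef_n^{(r)}(x;t)\to f_\alpha(x)k_r(\alpha).$$

PROOF. Insert (2.1) in $t^{-q}Ef_n^{(q)}(x;t)=\int K^{(q)}(y)f(x+y/t)\,dy$. By (A) and Lemma 2.1, the polynomial contributes $f(x)$ if $q=0$ and zero if $q=r$. The two expressions in the lemma therefore equal

$$\int|y|^\alpha K^{(q)}(y)\rho(y/t)\,dy,\qquad q=0,r.$$

The function $\rho$ is bounded near zero by assumption, and elsewhere because $f$ is bounded and $Q$ has degree less than $\alpha$. Dominated convergence and the symmetry of $K^{(q)}$ give the limits. ∎

**3. A criterion.** Call a sequence of events $G_n$ *overwhelming* if $P(G_n^c)=O(n^{-s})$ for every $s>0$. The termwise intersection of finitely many such sequences is again overwhelming.

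We say that $Y_n\to y$ *on* $G_n$ if $\sup_{G_n}|Y_n-y|\to0$. This is the same as saying that $Y_n(\omega_n)\to y$ for every choice of $\omega_n\in G_n$, so such limits are computed just as for sequences of numbers.

LEMMA 3.1. *Assume* (A) *and* (B), *and let $\hat\tau_n$ be any positive random variables such that*

(i) *$\hat\tau_n/\tau_n\to1$ on some overwhelming events $G_n$;*

(ii) *for some constant $p$ and all large $n$, $\hat\tau_n\le n^p$ for every sample.*

*Then* (1.2) *holds.*

PROOF. Write $f_n(x;t)-f(x)=B(t)+W_n(t)$, where $B(t)=Ef_n(x;t)-f(x)$. The derivative of $tK(tu)$ in $t$ is $L(tu)$, which is bounded and continuous. Hence $W_n$ is continuously differentiable, and $W_n'(t)$ is the centered average of the variables $L(t(x-X_i))$. With $C=\sup f\cdot\int L^2$, it follows that

$$EW_n'(t)^2\le n^{-1}\int L(t(x-y))^2f(y)\,dy\le C/(nt). \tag{3.1}$$

By (i) there are constants $\varepsilon_n\to0$, $0<\varepsilon_n\le\frac12$, such that for large $n$ the variable $\hat\tau_n$ lies in $I_n=[(1-\varepsilon_n)\tau_n,(1+\varepsilon_n)\tau_n]$ throughout $G_n$. On $G_n$ the Schwarz inequality then gives

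$$[W_n(\hat\tau_n)-W_n(\tau_n)]^2\le\varepsilon_n\tau_n\int_{I_n}W_n'(t)^2\,dt. \tag{3.2}$$

The right side no longer involves $\hat\tau_n$. By (3.1) its expectation is at most $4C\varepsilon_n^2\tau_n/n=o(\tau_n^{-2\alpha})$.

By Lemma 2.2, $\tau_n^\alpha B(t)\to f_\alpha(x)k(\alpha)$ uniformly for $t\in I_n$, so $\tau_n^\alpha[B(\hat\tau_n)-B(\tau_n)]\to0$ on $G_n$. Off $G_n$ we use the bound

$$|f_n(x;\hat\tau_n)-f_n(x;\tau_n)|\le(n^p+\tau_n)\sup|K|,$$

whose square times $P(G_n^c)$ is $O(n^{-s})$ for every $s$. Together these three estimates give

$$E[f_n(x;\hat\tau_n)-f_n(x;\tau_n)]^2=o(\tau_n^{-2\alpha}).$$

On the other hand, $E[f_n(x;\tau_n)-f(x)]^2\ge B(\tau_n)^2$, and $\tau_n^{2\alpha}B(\tau_n)^2$ has a positive limit. Now (1.2) follows from the triangle inequality in $L^2$. ∎

To verify (i) we use Hoeffding's inequality ([4], Theorem 2): if $Y$ is the average of $n$ independent random variables with values in $[-M,M]$, then for every $\eta>0$

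$$P(|Y-EY|\ge\eta)\le2\exp(-n\eta^2/(2M^2)).$$

LEMMA 3.2. *Assume* (A) *and* (B), *and let $t_n\to\infty$ and $\theta<\frac12$.*

(a) *If $t_n=O(n^\theta)$, then $f_n(x;t_n)\to f(x)$ on some overwhelming events.*

(b) *If $t_n^{r+1}=O(n^\theta)$, then $t_n^{\alpha-r}f_n^{(r)}(x;t_n)\to f_\alpha(x)k_r(\alpha)$ on some overwhelming events. Moreover, for large $n$, $|f_n^{(r)}(x;t_n)|\le n^{1/2}$ for every sample.*

PROOF. Let $q=0$ in (a) and $q=r$ in (b). Then $f_n^{(q)}(x;t_n)$ is an average of independent terms bounded by a constant times $n^\theta$, which gives the last assertion. By Hoeffding's inequality, the events on which it is within $1/\log n$ of its mean are overwhelming. Since $t_n^{\alpha-r}\le1$ for large $n$, both limits follow from Lemma 2.2. ∎

**4. The unknown constant.** Here and in the next section, $0<b_n\to0$ and $1/b_n=O(n)$. Let $t_{n1}$ and $t_{n2}$ be positive sequences tending to infinity, with

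$$t_{n1}+t_{n2}^{r+1}=O(n^\theta)\qquad\text{for some }\theta<\tfrac12. \tag{4.1}$$

Put $U_n=f_n(x;t_{n1})$ and $V_n=f_n^{(r)}(x;t_{n2})$. Woodroofe's first estimate is given by

$$\hat\tau_n^{2r+1}=n\hat d_n,\qquad \hat d_n=\frac{8r}{(r!)^2}\cdot\frac{(k(r)V_n)^2+b_n}{(|U_n|+b_n)\bar k}. \tag{4.2}$$

He requires $t_{n1}=o(n^\gamma)$ and $t_{n2}=o(n^{\gamma^2})$, where $\gamma=1/(2r+1)$. Since $(r+1)\gamma^2\le\gamma\le\frac15$, this implies (4.1). His conditions on $K$ amount to (A), $k(r)\ne0$, and the existence of a monotone integrable majorant for $|K(y)|+|yK'(y)|$, which we do not use. Thus Theorem 4.1 of [8] is contained in the following.

THEOREM 4.1. *Suppose that $K$ satisfies* (A) *and $k(r)\ne0$. Suppose that $f$ is bounded and $r$ times continuously differentiable near $x$, with $f(x)>0$ and $f^{(r)}(x)\neq0$. Under* (4.1), *the estimate* (4.2) *satisfies* (1.2), *where $\tau_n$ is given by* (2.2) *with $\alpha=r$.*

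PROOF. By Taylor's theorem, (B) holds with $\alpha=r$ and $f_r(x)=2f^{(r)}(x)/r!$. By Lemma 2.1, $k_r(r)=r!/2$. Lemma 3.2 therefore provides overwhelming events on which $U_n\to f(x)$ and $V_n\to f^{(r)}(x)$. On these events $\hat d_n\to d$, and so $\hat\tau_n/\tau_n\to1$.

For large $n$ and every sample, $V_n^2\le n$ and $|U_n|+b_n\ge b_n$. Hence $\hat d_n=O(n^2)$ uniformly in the sample, and $\hat\tau_n\le n$ for large $n$. Lemma 3.1 applies. ∎

**5. The unknown rate.** Now take $r=2$, and let the exponent $\alpha\in(0,2]$ in (B) be unknown. Following [8], assume that

$$k_2(a)\ne0\quad\text{for }0<a\le2,\qquad k_2'(0)\ne0. \tag{5.1}$$

Let $t_{n1}=An^{\delta_1}$, $t_{n2}=An^{\delta_2}$ and $t_{n3}=A'n^{\delta_3}$, where $A,A'>0$ and

$$0<\delta_1<\delta_2<\tfrac16,\qquad0<\delta_3<\tfrac12. \tag{5.2}$$

Put $U_n=f_n(x;t_{n3})$ and $V_{ni}=f_n''(x;t_{ni})$, $i=1,2$. Woodroofe's second estimate is given by

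$$
\begin{gathered}
2-\hat\alpha_n=\min\left\{\left|\frac{\log(|V_{n2}|+b_n)-\log(|V_{n1}|+b_n)}{(\delta_2-\delta_1)\log n}\right|,\ 2-b_n\right\},\\[4pt]
\hat e_n=\frac{t_{n2}^{\hat\alpha_n-2}V_{n2}}{k_2(\hat\alpha_n)},\qquad
\hat d_n=\frac{2\hat\alpha_n(\hat e_nk(\hat\alpha_n))^2+b_n}{(|U_n|+b_n)\bar k},\qquad
\hat\tau_n^{2\hat\alpha_n+1}=n\hat d_n.
\end{gathered}\tag{5.3}
$$

We take $n$ so large that $b_n\le2$. Then $b_n\le\hat\alpha_n\le2$ for every sample.

In [8] the upper bounds in (5.2) are $1/25$ and $1/5$, and the $\delta_i$ are positive by the convention that the sequences used in (1.1) tend to infinity. The conditions on $K$ there imply (A), $k(\alpha)\neq0$ and (5.1). They also include the majorant mentioned in Section four and an extra logarithmic factor in the moment condition on $K''$, neither of which we use. Thus Theorem 5.1 of [8] is contained in the following.

THEOREM 5.1. *Suppose that $K$ satisfies* (A) *with $r=2$ and also* (5.1), *and that* (B) *holds for some $\alpha\in(0,2]$. Under* (5.2), *the estimate* (5.3) *satisfies* (1.2), *where $\tau_n$ is given by* (2.2).

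PROOF. Let $\lambda=f_\alpha(x)k_2(\alpha)$, which is not zero. Lemma 3.2 provides overwhelming events $G_n$ on which $U_n\to f(x)$ and $t_{ni}^{\alpha-2}V_{ni}\to\lambda$ for $i=1,2$. We first verify (i) of Lemma 3.1, taking all limits on $G_n$. Since $t_{ni}^{\alpha-2}b_n\to0$,

$$\log(|V_{ni}|+b_n)=(2-\alpha)\log t_{ni}+\log|\lambda|+o(1),\qquad i=1,2.$$

The quotient in the first line of (5.3) is therefore $2-\alpha+o(1/\log n)$. Because $0\le2-\alpha<2$, this remains true after the absolute value and the minimum are taken. Hence $(\hat\alpha_n-\alpha)\log n\to0$, and consequently

$$\hat e_n=t_{n2}^{\hat\alpha_n-\alpha}\cdot\frac{t_{n2}^{\alpha-2}V_{n2}}{k_2(\hat\alpha_n)}\to f_\alpha(x),\qquad\hat d_n\to d.$$

By (2.2) and (5.3),

$$(\hat\tau_n/\tau_n)^{2\hat\alpha_n+1}=(\hat d_n/d)\,\tau_n^{2(\alpha-\hat\alpha_n)}\to1,$$

which proves (i).

For (ii), note that $k_2(0)=0$ by Lemma 2.1 and symmetry. By (5.1), $k_2(a)/a$ thus extends to a continuous function on $[0,2]$ with no zeros. So $|k_2(\hat\alpha_n)|\ge\kappa\hat\alpha_n\ge\kappa b_n$ for a constant $\kappa>0$. For large $n$ and every sample, Lemma 3.2(b) now gives

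$$|\hat e_n|\le n^{1/2}/(\kappa b_n)=O(n^{3/2}).$$

Since $k$ is bounded on $[0,2]$, we get $\hat d_n=O(n^4)$ uniformly in the sample. Hence $\hat\tau_n\le\max(1,n\hat d_n)\le n^6$ for large $n$, and Lemma 3.1 applies. ∎

**6. Concluding remarks.** Condition (ii) cannot be dropped from Lemma 3.1. Let $K$ be the standard normal density. Set $\hat\tau_n=1/|X_1-x|$ when $0<|X_1-x|<e^{-n}$, and $\hat\tau_n=\tau_n$ otherwise. Then (i) holds, and $f_n(x;\hat\tau_n)$ agrees with $f_n(x;\tau_n)$ outside an event of exponentially small probability. On that event, however, $f_n(x;\hat\tau_n)\ge K(1)/(n|X_1-x|)$, so the mean square error is infinite. Thus weak convergence alone cannot yield (1.2).

The individual devices used above are familiar. Inequality (3.2) is the one-dimensional Sobolev inequality, and it is standard to discard a very improbable event by means of a crude bound. Differentiation in $t$ comes from [8], as does the chain of limits in Section five, which Woodroofe sketches with the pilot estimates replaced by their means. The simplification is that (3.1) and (3.2) make this same computation sufficient for the random estimates. They replace both the moment calculus of [8] and the process arguments of [1] and [5]. Our description of [5] follows its published summary and that of [1] is from memory; no proof here depends on either paper.
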